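# Overfitting Can Cost Bits per Weight, not per Example: Limits on Data-Free Compression after Noisy Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that overfits $n$ examples needs $\Omega(n)$ bits to describe, and for random binary labels about $n$ bits suffice. We prove a much stronger limit for *data-free* compression, which may use the whole training trajectory but not the training set.

Suppose training adds Gaussian noise to clipped gradients, with total signal-to-noise ratio $\mu$ per example, and the gradient second-moment matrix has eigenvalues at most $\lambda$. Then every data-free compression to $K$ nats has expected generalization error at most about $\sqrt{(e^{\mu^2}-1)\lambda K/2}$, and this constant is optimal. For full-batch training, the bound tolerates a limited number of large eigenvalues.

With $p$ weights, $\lambda$ can be of order $1/p$, so that $K/p$ replaces the Occam ratio $K/n$. We verify this for smooth, fixed-depth networks with square layers, bounded spectral norms and bounded backward signals, trained for limited time on inputs satisfying a Poincaré inequality. We also exhibit a network, with $p$ nearly $n^2$, whose fit to random labels takes $\Theta(p)$ bits to preserve without the data.

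## 1 Introduction

How small can a network be made before it forgets its training set? Zhou et al. (2019) bound the generalization error of a compressed network by its effective size. Conversely, they show that an estimator which overfits has entropy $\Omega(n)$. They illustrate this by pruning networks trained on randomized labels. Half of the weights can be removed at almost no cost, after which the networks that overfit most degrade fastest.

Their entropy bound never exceeds one bit per example, and it does not depend on the size of the network. In general this is unavoidable, because an encoder that knows the sample can search for any short description that fits it. Many compression methods, however, never see the sample. Examples are one-shot magnitude pruning, rounding to a codebook, and distillation on fresh inputs. Such a method does not know which predictions it has to preserve.

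We show that, after noisy training, this ignorance can be very costly. Informally, our bounds read

$$
\text{overfitting}\;\lesssim\;\sqrt{\frac{\text{compressed size}}{\text{effective dimension of the gradients}}}\,.
$$

The Occam bound has the sample size in the denominator, so the gain can be as large as the overparameterization ratio. Our results are as follows.

- We prove this bound for gradient methods with Gaussian noise, with no restriction on the encoder or decoder (Theorem 4.2). Its constant is exponential in the squared signal-to-noise ratio, and is optimal (Proposition 6.1).
- For full-batch training, we allow the gradients to have a limited number of dominant directions (Theorem 4.4). This is the main technical step. It covers fully connected networks under norm bounds, a Poincaré inequality for the inputs, and a limit on the number of steps (Corollary 5.2).
- We give a tanh network that fits random labels after one noisy step. Preserving the fit takes $\Theta(p)$ bits without the data and $\Theta(n)$ bits with it (Theorem 6.2).
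- For a linear model on Gaussian inputs, random initialization alone has the same effect, provided the encoder sees only the final weights. We compute its pruning curve exactly (Proposition 6.3).

## 2 Noisy Training and Data-Free Compression

The sample $S=(Z_1,\dots,Z_n)$, with $n\ge2$, is drawn i.i.d. from a distribution $\mathcal D$ of pairs $z=(x,y)$. A classifier $h$ has loss $L(h,z)\in[0,1]$, risk $L(h)$ and empirical risk $\hat L(h)$. For a distribution $\rho$ over classifiers, these quantities are averaged over $h\sim\rho$. Logarithms are natural, and $|\cdot|$ is the Euclidean or Frobenius norm.

**Training.** A seed $R$, independent of $S$, contains the initialization, the batch schedule and any randomness used for compression. A *noisy run* produces vectors

$$
G_t=\sum_{i=1}^n\beta_{ti}\,u_t(Z_i)+\xi_t,\qquad t=1,\dots,N. \tag{1}
$$

The $\xi_t$ are i.i.d. standard Gaussian vectors in $\mathbb R^p$, independent of $(R,S)$. The function $u_t$ is determined by $(R,G_1,\dots,G_{t-1})$ and satisfies $|u_t(z)|\le1$. The batch weights $\beta_{ti}\ge0$ are determined by $R$, and

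$$
\sum_t\beta_{ti}^2\le\mu^2\quad\text{for every } i.
$$

The run is *full-batch* if $\beta_{ti}=\mu/\sqrt N$.

For example, $u_t$ may be the clipped negative gradient at the current weights, which then move by a multiple of $G_t$. Momentum, adaptive step sizes and projections are all allowed. This is the setting of private training (Abadi et al., 2016), and $\mu$ is the privacy parameter of Dong et al. (2022). We think of $\mu$ as a constant, possibly large enough to fit random labels.

**Compression.** A *data-free compression* is a distribution $\rho$ over classifiers computed from $(R,G_1,\dots,G_N)$. Following Zhou et al., its size is $\mathrm{KL}(\rho,\pi)$, where the prior $\pi$ may depend on $R$. Both may also depend on $\mathcal D$, and the classifiers need not be networks.

A code with $e^K$ codewords has size at most $K$. If $\rho$ is a point mass at $\hat h$ and $\pi$ is the law of $\hat h$ given $R$, the expected size is $H(\hat h\mid R)\le H(\hat h)$.

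We measure overfitting by

$$
\operatorname{gen}(\rho)=\mathbb E\,[L(\rho)-\hat L(\rho)].
$$

For any $\rho$ of expected size $K$, data-free or not, the Occam bound gives $|\operatorname{gen}(\rho)|\le\sqrt{K/2n}$ (Russo and Zou, 2016; Xu and Raginsky, 2017).

## 3 Relationship to Previous Work

**Generalization.** The closest work is that of Bu et al. (2020). They also treat compression as a Markov chain $S\to W\to\hat W$ from sample to weights to compressed weights. They bound the generalization error through $\min\{I(S;W),I(W;\hat W)\}/n$, which is useful only if one of the two stages already prevents overfitting. Stability bounds for noisy training (Mou et al., 2018) are of order $\mu$ and do not improve under compression. The comparison is as follows, up to constants.

| Reference | Structure | Bound | Vanishes for fixed $\mu$ and $n\ll K\ll p$ |
|---|---|---|---|
| Zhou et al. (2019) | Size | $\sqrt{K/n}$ | No |
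| Mou et al. (2018) | Noise | $\mu$ | No |
| Bu et al. (2020) | Size or noise | $\min\{\sqrt{K/n},\mu\}$ | No |
| This paper | Both, with $\lambda=O(1/p)$ | $\sqrt{K/p}$ | Yes |

Chen et al. (2023) and Sefidgaran et al. (2025) obtain gains in privacy or generalization from particular randomized compressors. Our bounds also hold for a compressor designed to retain as much overfitting as possible.

**Compression.** Isik et al. (2022) study the rate needed to approximate a network's weights. Brown et al. (2021) and Feldman et al. (2025) construct tasks on which *accurate* learners must retain many bits per example, whereas our lower bounds apply even when there is nothing to learn. The law of robustness (Bubeck and Sellke, 2021; Kumar et al., 2024) also gives size bounds exceeding $n$, but requires the final predictor to be Lipschitz. We borrow its idea of assuming concentrated inputs, and leave the predictor unrestricted.

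The principle that a short message about a noisy vector says little about most directions comes from distributed estimation (Zhang et al., 2013; Braverman et al., 2016; Barnes et al., 2020). The one-step case of Theorem 4.2 is close to those arguments. To our knowledge, the sharp bound for adaptive training, the treatment of dominant directions, and the resulting separation are new.

## 4 Main Result

We begin with gradients that have no dominant direction. Call a function $v$ *$\lambda$-flat* if $|v(z)|\le1$ for all $z$ and $\int vv^\top d\mathcal D\preceq\lambda I$. Isotropic unit vectors in $\mathbb R^p$ are $1/p$-flat.

The following lemma says that a likelihood ratio built from flat functions correlates weakly with every classifier of small size.

**Lemma 4.1.** *Let $B$ be a Brownian motion in $\mathbb R^p$ for a filtration $(\mathcal F_s)_{0\le s\le N}$. Let $v_t$ be $\mathcal F_{t-1}$-measurable and $\lambda$-flat, and let $\beta_t$ be constants with $\sum_t\beta_t^2\le\mu^2$. Put*

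$$
M(z)=\exp\sum_{t=1}^N\Big(\beta_t\langle v_t(z),B_t-B_{t-1}\rangle-\tfrac12\beta_t^2|v_t(z)|^2\Big). \tag{2}
$$

*Then $\mathbb E\big|\int(M-1)\,d\mathcal D\big|\le\sqrt{(e^{\mu^2}-1)\lambda}$. Moreover, for fixed $\pi$ and random $\rho$ with $\mathbb E\,\mathrm{KL}(\rho,\pi)\le K$,*

$$
\Big|\,\mathbb E\int\big(M(z)-1\big)\big(L(\rho,z)-\tfrac12\big)\,\mathcal D(dz)\Big|\le\sqrt{\tfrac12(e^{\mu^2}-1)\lambda K}.
$$

*Proof.* Extend $v$ and $\beta$ as constants on each interval $(t-1,t]$. Let $M_s(z)$ be the exponential martingale ending at $M(z)$, so that

$$
dM_s=\beta_sM_s\langle v_s,dB_s\rangle,\qquad \mathbb E M_s(z)^2\le\exp\int_0^s\beta_r^2\,dr.
$$

Fix a function $\phi$ with $|\phi|\le\frac12$. By the stochastic Fubini theorem,

$$
X(\phi):=\int(M-1)\phi\,d\mathcal D=\int_0^N\beta_s\Big\langle\int M_s\phi\,v_s\,d\mathcal D,\;dB_s\Big\rangle .
$$

Flatness and Cauchy–Schwarz give $|\int M_s\phi\,v_s\,d\mathcal D|^2\le\frac\lambda4\int M_s^2\,d\mathcal D$. The quadratic variation of this martingale is therefore at most

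$$
Q=\frac\lambda4\int_0^N\beta_s^2\int M_s^2\,d\mathcal D\,ds,\qquad\text{where}\quad \mathbb EQ\le\frac\lambda4(e^{\mu^2}-1).
$$

Taking $\phi=\frac12$ proves the first claim.

The variable $Q$ does not depend on $\phi$, and $\mathbb E e^{\theta X(\phi)-\theta^2Q/2}\le1$ for every real $\theta$. Let $X_h=X(L(h,\cdot)-\frac12)$. The Donsker–Varadhan inequality gives

$$
\theta\int X_h\,\rho(dh)-\frac{\theta^2Q}2\le \mathrm{KL}(\rho,\pi)+\log\int e^{\theta X_h-\theta^2Q/2}\,\pi(dh).
$$

By Jensen's inequality, the last term has nonpositive expectation. Taking expectations and optimizing over $\theta$ of either sign yields $|\mathbb E\int X_h\,d\rho|\le\sqrt{2K\,\mathbb EQ}$. ∎

**Theorem 4.2.** *Consider a noisy run in which every $u_t$ is almost surely $\lambda$-flat. Every data-free compression with $\mathrm{KL}(\rho,\pi)\le K$ almost surely satisfies*

$$
|\operatorname{gen}(\rho)|\le\tfrac12\sqrt{(e^{\mu^2}-1)\lambda}\;\big(1+\sqrt{2K}\big).
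$$

*Proof.* Condition on $R$ and fix $i$. Let $\mathbb E_0$ refer to the run with example $i$ deleted from (1). Given the other examples and $Z_i=z$, the true run has density $M(z)$ with respect to this one. Here $M$ is (2) with $v_t=u_t$, $\beta_t=\beta_{ti}$ and $B_t-B_{t-1}=\xi_t$. The density is positive, so the almost sure hypotheses also hold for the run with the example deleted.

Since $L(\rho)-L(\rho,z)$ integrates to zero,

$$
\mathbb E[L(\rho)-L(\rho,Z_i)]=\mathbb E_0\int\big(M(z)-1\big)\big(L(\rho)-L(\rho,z)\big)\,\mathcal D(dz).
$$

Write the last factor as $(L(\rho)-\frac12)-(L(\rho,z)-\frac12)$ and apply the two parts of Lemma 4.1. Then average over $i$ and $R$. ∎

### 4.1 Allowing Dominant Gradient Directions

The gradients of a network may place a constant share of their energy in a few directions. The preceding proof then fails. Deleting an example visibly shifts those directions, and a few bits can record the shift. What hides the shift is the randomness of the *other* examples, on which the proof conditions. We now make use of that randomness.

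**Definition 4.3.** A full-batch run has *profile* $(k,J,\lambda,\varepsilon)$ if $u_t=a_t+v_t+e_t$, where the three functions are determined by $(R,G_1,\dots,G_{t-1})$ and satisfy the following conditions.

1. The steps are divided in advance into $J$ consecutive blocks. Within each block, $a_t$ is a single function, with values in the unit ball of a subspace of dimension at most $k$.
2. Each $v_t$ is $\lambda$-flat.
3. $\frac1N\sum_t\mathbb E\int|e_t|^2\,d\mathcal D\le\varepsilon$.

Suppose that the $(k+1)$-st largest eigenvalue of $\int u_tu_t^\top d\mathcal D$ is always at most $\lambda$. Spectral projection then gives the profile $(k,N,\lambda,0)$. If the gradients change slowly, one can instead decompose only the first $u_t$ of each block, and $\varepsilon$ measures the drift within blocks.

**Theorem 4.4.** *Consider a full-batch run with profile $(k,J,\lambda,\varepsilon)$. Every data-free compression with $\mathbb E\,\mathrm{KL}(\rho,\pi)\le K$ satisfies*

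$$
|\operatorname{gen}(\rho)|\le\sqrt{\tfrac12(e^{\mu^2}-1)\lambda K}+C_\mu\left[(n\lambda+\varepsilon)^{1/4}+\sqrt{\frac{kJ\log n}{n}}\;\right], \tag{3}
$$

*where $C_\mu$ depends only on $\mu$.*

The proof is in Appendix A. It shows that the conditional law of a training example, given the run, is close to $\mathcal D$ tilted by a density of the form (2), built from the flat part alone.

**Remark 4.5.** The second term in (3) does not involve $K$. The requirement that $n\lambda$ be small loses little, since the Occam bound is already of order $\sqrt{\lambda K}$ or better when $n\lambda\gtrsim1$.

## 5 Generalization Bounds for Deep Networks

We now bound the profile of a fully connected network. Write $|\nabla g|(x)$ for the local Lipschitz constant of a scalar or vector-valued map $g$.

Assume that the input law is a mixture of $c$ distributions on the unit ball of $\mathbb R^d$, each satisfying the Poincaré inequality

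$$
\operatorname{Var}(g)\le\frac2d\,\mathbb E|\nabla g|^2\quad\text{for all real Lipschitz } g. \tag{4}
$$

The uniform law on the unit sphere is an example. The labels are arbitrary. Let $[g]$ denote the largest value of $(\mathbb E|\nabla g|^4)^{1/4}$ over the components.

The gradient with respect to a weight matrix is an outer product. This lets us apply (4) twice, as is usual in second-order concentration arguments.

**Lemma 5.1.** *Let $u(x,y)=s(x,y)\,(\delta_l(x)g_l(x)^\top)_{l\le\ell}$, where $|s|\le1$ and $\delta_l,g_l$ are Lipschitz maps into $\mathbb R^d$. There is a subspace $\mathcal V$ of dimension at most $c\ell(2d+1)$ such that every unit vector $w\perp\mathcal V$ satisfies*

$$
\int\langle w,u\rangle^2\,d\mathcal D\le\frac{80}{d^2}\sum_l[\delta_l]^2[g_l]^2 .
$$

*Proof.* Fix a component. Use bars for means and tildes for centered variables. For a centered scalar function $\psi$, applying (4) to $\psi^2$ and to $\psi$ gives

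$$
\|\psi\|_4^4=\operatorname{Var}(\psi^2)+(\mathbb E\psi^2)^2\le\Big(\frac8d+\frac2d\Big)\|\psi\|_4^2\,[\psi]^2.
$$

Hence $\|\psi\|_4^2\le\frac{10}d[\psi]^2$. Summing over the rows of a matrix $w_l$ gives $\big\||w_l\tilde g_l|\big\|_4^2\le\frac{10}d|w_l|^2[g_l]^2$, and likewise for $w_l^\top\tilde\delta_l$.

Let $\mathcal V$ be spanned, over all components and layers, by $\mathbb E[\tilde\delta_l\tilde g_l^\top]$ and the matrices $\bar\delta_l\alpha^\top$ and $\alpha\bar g_l^\top$ with $\alpha\in\mathbb R^d$, each placed in layer $l$. For a unit vector $w=(w_l)\perp\mathcal V$,

$$
\langle w,u\rangle=s\,(\Psi-\mathbb E\Psi),\qquad \Psi=\sum_l\tilde\delta_l^\top w_l\tilde g_l .
$$

The product rule and Hölder's inequality give $\big\||\nabla\Psi|\big\|_2\le2\sqrt{10/d}\,\sum_l|w_l|[\delta_l][g_l]$. Apply (4) and Cauchy–Schwarz, then average over the components. ∎

Consider $\ell$ trainable matrices $W_l\in\mathbb R^{d\times d}$, so that $p=\ell d^2$. Let $\sigma$ be an activation with $|\sigma'|,|\sigma''|\le1$, and fix output signs $b_\ell\in\{\pm1\}^d$. The network is

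$$
g_1=x,\qquad g_{l+1}=d^{-1/2}\sigma(W_lg_l),\qquad f=\langle b_\ell,g_{\ell+1}\rangle .
$$

Backpropagation gives $\nabla_{W_l}f=\delta_lg_l^\top$, where

$$
\delta_l=d^{-1/2}\sigma'(W_lg_l)\odot b_l,\qquad b_{l-1}=W_l^\top\delta_l .
$$

The clipped gradient of any $1$-Lipschitz training loss thus has the form required by Lemma 5.1.

**Corollary 5.2.** *Train this network by a full-batch noisy run with such updates, on inputs as above. Suppose that at every step and in every layer, $\|W_l\|_{\rm op}\le C_0\sqrt d$, and $\mathbb E_x\|b_l\|_\infty^4\le C_0^4$ under each component. Then every data-free compression of expected size at most $K$ satisfies*

$$
|\operatorname{gen}(\rho)|\le C\left[\sqrt{\frac Kp}+\Big(\frac np\Big)^{1/4}+\sqrt{\frac{Nd\log n}{n}}\;\right],\qquad C=C(\mu,\ell,c,C_0).
$$

*Proof.* We have $|\nabla g_l|\le C_0^{l-1}$ and

$$
|\nabla\delta_l|\le C_0^l\|b_l\|_\infty+C_0|\nabla\delta_{l+1}|,
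$$

with the last term absent for $l=\ell$. All $[g_l]$ and $[\delta_l]$ are therefore bounded in terms of $C_0$ and $\ell$. Projecting $u_t$ onto $\mathcal V$ and $\mathcal V^\perp$ gives the profile $(c\ell(2d+1),N,O(1/p),0)$. Apply Theorem 4.4. ∎

Thus, when $Nd\log n\ll n\ll p$, *every data-free compression to $o(1)$ bits per weight has vanishing overfitting*, even if it keeps far more than $n$ bits.

**Remark 5.3.** The spectral condition is at the scale of standard Gaussian initialization, and can be enforced by projection. The condition on $b_l$ is automatic for $\ell=1$ and $C_0\ge1$. For deeper networks it can be enforced by clipping the entries of $b_l$ in the backward pass, which leaves the proof unchanged.

**Remark 5.4.** The limit on $N$ is sometimes unnecessary. Let $\ell=c=1$, let $\sigma$ be even, and let the input law be symmetric. Then $\bar\delta_1=\bar g_1=0$, so $\mathcal V$ is spanned by $\mathbb E[\delta_1x^\top]$. This matrix has squared norm at most $2/d$, because $|\delta_1|\le1$ and $\mathbb E xx^\top\preceq\frac2dI$. Assigning its direction to $e_t$ gives $k=0$ and $\varepsilon=O(1/d)$, for any number of steps.

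## 6 Limits on Compressibility

Theorem 4.4 can be read as an entropy bound. Fix $\mu$, and suppose that the second term of (3) tends to zero. A data-free estimator $\hat h$ whose overfitting is bounded away from zero must then satisfy

$$
H(\hat h)\ge(2-o(1))\,\frac{\operatorname{gen}(\hat h)^2}{(e^{\mu^2}-1)\,\lambda}. \tag{5}
$$

This exceeds the entropy bound of Zhou et al. by a factor of order $1/(n\lambda)$, which tends to infinity.

The examples below use the 0–1 loss, and their proofs are in Appendix B. The first shows that the leading constants in Theorem 4.2, (3) and (5) cannot be improved.

**Proposition 6.1.** *Fix $\mu,\eta>0$, and let $p\to\infty$ with $n/p\to0$. There are a data distribution, a one-step run with $1/p$-flat updates, and a data-free code with $e^K$ codewords, $K=\Theta(p)$, such that eventually*

$$
\operatorname{gen}(\hat h)\ge(1-\eta)\sqrt{\tfrac12(e^{\mu^2}-1)K/p}.
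$$

**A separation.** Let $x$ be uniform on the unit sphere of $\mathbb R^d$, and let $y$ be an independent fair sign. Every classifier then has risk $\frac12$. With $\sigma=\tanh$ and $p=d^2$, classify by the sign of

$$
f_W(x)=d^{-1/2}\,\mathbf 1^\top\sigma(Wx).
$$

Start from a standard Gaussian matrix $W_0$. Take one noisy ascent step on $\sum_iy_if_W(x_i)$, with the gradient centered across neurons by $\Pi=I-\mathbf 1\mathbf 1^\top/d$:

$$
W=W_0+\mu\sum_iy_i\,\delta(x_i)x_i^\top+\xi,\qquad\delta(x)=d^{-1/2}\,\Pi\,\sigma'(W_0x).
$$

**Theorem 6.2.** *There are absolute constants $\mu,c_1,c_2>0$ such that the following hold for large $d$, whenever $n/(d\log d)\to\infty$ and $n/d^{3/2}\to0$.*

1. *The network has expected training error at most $1\%$. So does a data-free scalar quantization of it, of expected size at most $c_2p$.*
2. *Every data-free compression with expected training error at most $49\%$ has expected size at least $c_1p$.*
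3. *An encoder that sees the sample can attain expected training error $o(1)$ with expected size at most $n\log2+1$.*

**Training without added noise.** Now let $x\sim\mathrm{Normal}(0,I_p/p)$, again with independent fair labels. Let $X$ be the matrix with rows $x_i$, and let $\mathbf y$ be the vector of labels. Gradient descent on the squared loss, with a small step size and started at $w_0\sim\mathrm{Normal}(0,I_p)$, converges to

$$
w=w_0+X^+(\mathbf y-Xw_0).
$$

In this example the encoder sees only $w$, and not $w_0$. Let $\Phi$ be the standard normal distribution function.

**Proposition 6.3.** *Suppose $n/p\to0$. Let $\hat w\ne0$ be a function of $w$, and let $\alpha$ be the angle between them. The classifier $\operatorname{sign}\langle\hat w,x\rangle$ has expected training accuracy $\mathbb E\,\Phi(\cot\alpha)+o(1)$.*

*If $\hat w$ is discrete, this accuracy is at most $\frac12+\sqrt{2H(\hat w)/p}+o(1)$. If $\hat w$ is obtained by pruning the fraction $s\in(0,1)$ of weights of smallest magnitude, it converges to*

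$$
\Phi\Big(\sqrt{1/D_s-1}\Big),\qquad D_s=\int_{-q}^qg^2\,d\Phi(g),\quad q=\Phi^{-1}\Big(\frac{1+s}2\Big).
$$

The limiting values are:

| Sparsity | 50% | 80% | 90% | 99% |
|---|---|---|---|---|
| Training accuracy | above 99.9% | 91% | 81% | 62% |

In this model, removing half of the weights is essentially free even on random labels, as Zhou et al. observed for ResNets. The accuracy then falls at constant sparsity levels, however large $p/n$ is.

## 7 Discussion

The entropy bound of Zhou et al. has the right order when the encoder sees the sample. Without the sample, the cost of preserving overfitting can be proportional to the number of weights. Noisy training and compression can therefore prevent overfitting together in regimes where neither does so alone.

Our bounds hold in expectation, and their constants are large unless $\mu$ is small. They do not apply to compression that retrains on the sample, so they do not improve the numerical MNIST and ImageNet certificates of Zhou et al. The main question left open is whether initialization and minibatch randomness can replace added Gaussian noise in nonlinear networks. Proposition 6.3 establishes this only for a linear model.

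## References

- Abadi, Chu, Goodfellow, McMahan, Mironov, Talwar, Zhang. Deep learning with differential privacy. CCS, 2016.
- Barnes, Han, Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
- Braverman, Garg, Ma, Nguyen, Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
- Brown, Bun, Feldman, Smith, Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC, 2021.
- Bu, Gao, Zou, Veeravalli. Information-theoretic understanding of population risk improvement with model compression. AAAI, 2020.
- Bubeck, Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.
- Chen, Song, Özgür, Kairouz. Privacy amplification via compression. arXiv:2304.01541, 2023.
- Dong, Roth, Su. Gaussian differential privacy. JRSS B, 2022.
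- Duncan. On the calculation of mutual information. SIAM J. Appl. Math., 1970.
- Feldman, Kornowski, Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855, 2025.
- Fujisaki, Kallianpur, Kunita. Stochastic differential equations for the non linear filtering problem. Osaka J. Math., 1972.
- Isik, Weissman, No. An information-theoretic justification for model pruning. AISTATS, 2022.
- Kumar, Luo, Sellke. No free prune: information-theoretic barriers to pruning at initialization. arXiv:2402.01089, 2024.
- Mou, Wang, Zhai, Zheng. Generalization bounds of SGLD for non-convex learning: two theoretical viewpoints. COLT, 2018.
- Russo, Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
- Sefidgaran, Nadjahi, Zaidi. Tighter CMI-based generalization bounds via stochastic projection and quantization. arXiv:2510.23485, 2025.
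- Xu, Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
- Zhang, Duchi, Jordan, Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. NeurIPS, 2013.
- Zhou, Veitch, Austern, Adams, Orbanz. Non-vacuous generalization bounds at the ImageNet scale: a PAC-Bayesian compression approach. ICLR, 2019.

## A Proof of Theorem 4.4

We use two classical facts about a process $\Gamma_s=\int_0^sY_r\,dr+B_s$, where $Y$ is bounded and adapted to a filtration for which $B$ is a Brownian motion.

- *Innovations* (Fujisaki et al., 1972). If $\Gamma$ is adapted to a smaller filtration $(\mathcal F_s)$, then $\Gamma_s-\int_0^s\mathbb E[Y_r\mid\mathcal F_r]\,dr$ is a Brownian motion for $(\mathcal F_s)$.
- *Duncan's formula* (Duncan, 1970). If $Y$ is constant in time and independent of $B$, then $I(Y;\Gamma_{[0,1]})=\frac12\int_0^1\mathbb E\big|Y-\mathbb E[Y\mid\Gamma_{[0,s]}]\big|^2ds$.

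The right side of (3) is concave in $(K,\varepsilon)$, so we may condition on $R$. Put

$$
\beta=\mu/\sqrt N,\qquad\kappa=e^{4\mu^2+4},\qquad\tau=\sqrt{\kappa n\lambda}.
$$

We may assume $\tau\le1$, since otherwise (3) is trivial for $C_\mu\ge\kappa^{1/4}$.

Extend all functions of $t$ as constants on $(t-1,t]$. Let $r_s=u_s-a_s=v_s+e_s$, so that $|r_s|\le2$ and $|e_s|\le3$. Write $\varepsilon_s=\mathbb E\int|e_s|^2d\mathcal D$ and

$$
A_s=\sum_ia_s(Z_i),\qquad F_s=\sum_ir_s(Z_i),\qquad D_s=A_s+F_s .
$$

Realize $G_t$ as $\Gamma_t-\Gamma_{t-1}$, where $d\Gamma_s=\beta D_s\,ds+dB_s$.

Consider an observer who sees $\Gamma$. At the start of block $j$, the observer also receives

$$
V_j=J^{-1/2}A^{(j)}+\zeta_j.
$$

Here $A^{(j)}$ is the value of $A_s$ on that block, and $\zeta_j$ is a fresh standard Gaussian vector in the block's subspace. Let $\mathcal F_s$ be the observer's information at time $s$, and write $\tilde X_s=X_s-\mathbb E[X_s\mid\mathcal F_s]$.

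The innovation process $d\bar B_s=\beta\tilde D_s\,ds+dB_s$ is a Brownian motion for $(\mathcal F_s)$. Also, estimating $A_s$ by $\sqrt J\,V_j$ shows that

$$
\mathbb E|\tilde A_s|^2\le kJ. \tag{6}
$$

**Step 1: each example remains uncertain.** Fix $i$, and let $\mathcal G_s$ be generated by $\mathcal F_s$ and the other examples. We claim that every $\mathcal G_s$-measurable random function $\psi$ satisfies

$$
|\mathbb E\,\psi(Z_i)|\le\Big(\kappa\,\mathbb E\int\psi^2\,d\mathcal D\Big)^{1/2}. \tag{7}
$$

Given the other examples, let $P_z$ be the law of the observations up to time $s$ when $Z_i=z$. Let $P=\int P_z\,\mathcal D(dz)$. By Bayes' rule, the conditional density of $Z_i$ with respect to $\mathcal D$ is $dP_z/dP$.

Replacing $z'$ by $z$ changes the drift by at most $2\beta$, and the mean of each $V_j$ by at most $2/\sqrt J$. The squared shifts total at most $4\mu^2+4$. Hence $(dP_z/dP_{z'})^2$ is at most $\kappa$ times the likelihood ratio for the doubled shifts, which has mean one under $P_{z'}$. Convexity of $t\mapsto1/t$ now gives

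$$
\int\frac{(dP_z)^2}{dP}\le\int\!\!\int\frac{(dP_z)^2}{dP_{z'}}\,\mathcal D(dz')\le\kappa .
$$

Cauchy–Schwarz proves (7).

**Step 2: the observer cannot predict $F_s$.** We claim that

$$
\mathbb E|\tilde F_s|^2\ge\sum_i\mathbb E|r_s(Z_i)|^2-n\big(11\tau+3\sqrt{\kappa\varepsilon_s}\big). \tag{8}
$$

Fix $s$. Within this step, write $r_i,v_i,e_i$ for the values of $r_s,v_s,e_s$ at $Z_i$, and put $\|X\|^2=\mathbb E|X|^2$. We may assume $\|\tilde F_s\|\le2\sqrt n$, since otherwise (8) is immediate.

By (7) and flatness, every $\mathcal G_s$-measurable vector $X$ satisfies

$$
|\mathbb E\langle v_i,X\rangle|\le\tau\|X\|/\sqrt n. \tag{9}
$$

Let $T=\sum_iv_i$. Taking $X=T-v_i$ and summing over $i$ gives

$$
\|T\|^2\le\sum_i\|v_i\|^2+\tau\sqrt n\,(\|T\|+1).
$$

Since $\tau\le1$, this forces $\|T\|\le2\sqrt n$. Therefore $\|T\|^2\le\sum_i\|v_i\|^2+3\tau n$.

Next take $X=\tilde F_s-r_i$ in (9). This vector is $\mathcal G_s$-measurable and has $\|X\|\le4\sqrt n$, so

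$$
\mathbb E\langle\tilde F_s,T\rangle\ge\sum_i\mathbb E\langle r_i,v_i\rangle-4\tau n .
$$

Combining the two estimates,

$$
\|\tilde F_s\|^2\ge2\,\mathbb E\langle\tilde F_s,T\rangle-\|T\|^2\ge\sum_i\big(\|r_i\|^2-\|e_i\|^2\big)-11\tau n .
$$

Finally, (7) with $\psi=|e_s|^2$ gives $\|e_i\|^2\le3\sqrt{\kappa\varepsilon_s}$. This proves (8).

**Step 3: the conditional law of a training example.** Let $O$ denote all the observations, with law $P_O$. Define $M^r$ and $M^v$ by formula (2), using $\bar B$, the constant $\beta$, and the functions $r_t$ and $v_t$ respectively. Both have mean one for each $z$. They therefore define probability measures

$$
P^r=M^r\cdot(P_O\otimes\mathcal D),\qquad P^v=M^v\cdot(P_O\otimes\mathcal D).
$$

Let $P^*$ be the law of $(O,Z_i)$, which by symmetry does not depend on $i$. Independence of the examples gives $\sum_iI(Z_i;O)\le I(S;O)$. Hence

$$
n\,\mathrm{KL}(P^*,P^r)\le I(S;O)-\sum_i\mathbb E\log M^r(Z_i). \tag{10}
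$$

Each $V_j$ is the output of a Gaussian channel of dimension at most $k$, with input norm at most $n$. The chain rule, with Duncan's formula applied conditionally on the past in each step, gives

$$
I(S;O)\le\frac{kJ}2\log(1+n^2)+\frac{\beta^2}2\int_0^N\mathbb E|\tilde D_s|^2\,ds .
$$

Now substitute $d\bar B=\beta\tilde D\,ds+dB$ in the finite sum defining $\log M^r(Z_i)$. The terms involving $B$ have mean zero, and $\mathbb E\langle F_s,\tilde D_s\rangle=\mathbb E\langle\tilde F_s,\tilde D_s\rangle$. Thus

$$
\sum_i\mathbb E\log M^r(Z_i)=\beta^2\int_0^N\mathbb E\Big[\langle\tilde F_s,\tilde D_s\rangle-\tfrac12\sum_i|r_s(Z_i)|^2\Big]ds .
$$

Insert both expressions into (10), and use the identity $|\tilde D|^2-2\langle\tilde F,\tilde D\rangle=|\tilde A|^2-|\tilde F|^2$. By (6), (8) and Jensen's inequality,

$$
\mathrm{KL}(P^*,P^r)\le\frac{kJ}{2n}\big(\log(1+n^2)+\mu^2\big)+\frac{\mu^2}2\big(11\tau+3\sqrt{\kappa\varepsilon}\big). \tag{11}
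$$

**Step 4: conclusion.** Girsanov's theorem and Cauchy–Schwarz give

$$
\mathrm{KL}(P^v,P^r)=\frac{\beta^2}2\int_0^N\mathbb E\int M^v_s\,|e_s|^2\,d\mathcal D\,ds\le\frac32\mu^2e^{\mu^2/2}\sqrt\varepsilon. \tag{12}
$$

Because $\rho$ is data-free, it is a function of $O$. The mean of $L(\rho,z)$ under $P^*$ is therefore $\mathbb E\hat L(\rho)$. By Pinsker's inequality, (11) and (12), its mean under $P^v$ differs from this by at most the second term of (3).

Since $\mathbb EM^v(z)=1$, the mean under $P^v$ equals

$$
\mathbb EL(\rho)+\mathbb E\int\big(M^v(z)-1\big)\big(L(\rho,z)-\tfrac12\big)\,\mathcal D(dz).
$$

Lemma 4.1, applied to $\bar B$, bounds the last term in absolute value by the first term of (3). ∎

## B Proofs for Section 6

### B.1 Proof of Proposition 6.1

Let $x$ be uniform on $\{1,\dots,p\}$, and let the label always be $+1$. Take $u(x)$ to be the $x$-th standard basis vector. The run is then a single vector with coordinates $G(x)=\mu\,\#\{i:x_i=x\}+\xi(x)$.

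Fix $m$ orthogonal vectors in $\{\pm1\}^b$, where $b\ge m$ is a power of two. Divide the domain into blocks of length $b$, and predict $+1$ on any leftover points. Put $\chi(g)=e^{\mu g-\mu^2/2}-1$. On each block, predict with the vector $s$ among the $m$ that maximizes $\sum_js_j\chi(G(j))$. This code has $K=\lfloor p/b\rfloor\log m$.

With probability tending to one, the block of a fresh point contains no training point, and the block of a given training point contains no other. Shifting coordinate $j$ by $\mu$ has likelihood ratio $1+\chi(\xi(j))$, and the loss at $j$ is $(1-s_j)/2$. Since $\mathbb E\chi(\xi(j))=0$,

$$
\operatorname{gen}(\hat h)\longrightarrow\frac1{2b}\,\mathbb E\max_s\sum_{j=1}^bs_j\,\chi(\xi(j)).
$$

After division by $\sqrt b$, the $m$ sums are uncorrelated and have variance $e^{\mu^2}-1$. As $b\to\infty$, they converge jointly to independent Gaussians. Their expected maximum also converges, because the second moments are bounded.

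The expected maximum of $m$ independent standard Gaussians is $(1+o(1))\sqrt{2\log m}$. Choosing first $m$ and then $b$ large proves the claim. ∎

### B.2 Proof of Theorem 6.2

**Part 1.** We use subtractive dithering with step $\theta$. The seed contains a matrix $T$ of independent uniform variables on $[-\frac12,\frac12]$. Encode $U=\operatorname{round}(W/\theta+T)$, and decode $\hat W=\theta(U-T)$.

The entries of $\hat W-W$ are i.i.d. uniform on $[-\theta/2,\theta/2]$, independent of $(W_0,\xi,S)$. Also $\mathbb E|W|^2\le2p+\mu^2n$. For fixed $\theta>0$, the integer entries of $U$ thus have bounded average second moment, and so $H(U)=O(p)$. In the rest of the proof, $\theta=0$ stands for the unquantized network.

Write $\hat W=W'+\Delta$, where $\Delta=\mu\sum_iy_i\delta(x_i)x_i^\top$. The matrix $W'$ is independent of the sample and has i.i.d. symmetric rows. Taylor's theorem gives

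$$
\Big|f_{\hat W}(x_1)-f_{W'}(x_1)-\mu\sum_iy_i\langle x_1,x_i\rangle\gamma_i\Big|\le\frac{|\Delta x_1|^2}{2\sqrt d},\qquad\gamma_i=\frac1d\,\sigma'(W'x_1)^\top\Pi\,\sigma'(W_0x_i).
$$

Independence of the labels gives $\mathbb E|\Delta x_1|^2\le\mu^2(1+n/d)$. Since $n=o(d^{3/2})$, the remainder tends to zero in probability.

Given the inputs, $\gamma_i$ is the sample covariance of $d$ i.i.d. pairs in $[0,1]^2$. It is within $O(d^{-1/2})$ of the true covariance in $L^2$.

For $i\ne1$, average over the noise and the dither. The true covariance becomes that of two $[0,1]$-valued functions of standard Gaussians with correlation $\langle x_1,x_i\rangle$. By Hermite expansion, its absolute value is at most $|\langle x_1,x_i\rangle|$. The sum over $i\ne1$ in the Taylor expansion therefore has second moment $O(n/d^2)=o(1)$.

For $i=1$, the true covariance is within $\theta$ of

$$
\gamma=\operatorname{Cov}\big(\sigma'(g+g'),\,\sigma'(g)\big),
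$$

where $g,g'$ are independent standard Gaussians. Both $\sigma'$ and its Gaussian convolution are even and strictly decreasing on $[0,\infty)$, so $\gamma>0$.

Finally, $f_{W'}(x_1)$ has mean zero and variance at most one. For $\theta\le\gamma/4$, Chebyshev's inequality gives

$$
\mathbb P\big(y_1f_{\hat W}(x_1)\le0\big)\le\frac4{(\mu\gamma)^2}+o(1).
$$

Take $\mu=30/\gamma$ and $\theta\in\{0,\gamma/4\}$.

**Part 2.** With probability $1-o(1)$, we have $\|W_0\|_{\rm op}\le3\sqrt d$, and then $\delta$ is $3$-Lipschitz. On this event, decompose the update using Lemma 5.1. Off it, set $a_1=v_1=0$. The run then has profile $(2d+1,1,720/p,o(1))$.

Theorem 4.4 gives

$$
|\operatorname{gen}(\rho)|\le\sqrt{360(e^{\mu^2}-1)K/p}+o(1).
$$

Training error at most $49\%$ means $\operatorname{gen}(\rho)\ge0.01$, and the claim follows.

**Part 3.** Partition the sphere into finitely many cells, so finely that the training inputs lie in distinct cells with probability $1-o(1)$. Let the seed list independent classifiers, each assigning independent fair signs to the cells.

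If the inputs lie in distinct cells, send the index of the first classifier that fits every label. Otherwise send $1$. The index is a positive integer with mean at most $2^n$, so its entropy is at most $n\log2+1$. ∎

### B.3 Proof of Proposition 6.3

Since $n/p\to0$, the singular values of $X$ tend to one in probability. Hence $|w-w_0|^2/p\to0$ and $|w|^2/p\to1$ in probability.

The pair $(w,y_1x_1)$ has a law invariant under simultaneous rotations, and $\langle w,y_1x_1\rangle=1$. Therefore

$$
y_1x_1=\frac{w}{|w|^2}+r\,\omega,
$$

where $r\to1$ in probability and, given $(w,r)$, the vector $\omega$ is uniform on the unit sphere of $w^\perp$. It follows that

$$
\frac{\sqrt p\,\langle\hat w,y_1x_1\rangle}{|\hat w|}=\frac{\sqrt p}{|w|}\cos\alpha+r\,g_p\sin\alpha,
$$

where $g_p$ is independent of $(w,r)$ and converges in law to a standard Gaussian. Since $\sup_t|\Phi(at)-\Phi(t)|\to0$ as $a\to1$, the accuracy formula follows.

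For the entropy bound, note that $w/|w|$ is uniform on the sphere. For each fixed unit vector $v$,

$$
\mathbb E\exp\big(\theta|\langle w,v\rangle|/|w|\big)\le2e^{\theta^2/2p}.
$$

The Donsker–Varadhan argument of Lemma 4.1 then gives $\mathbb E|\cos\alpha|\le\sqrt{2(H(\hat w)+\log2)/p}$. It remains to check that $\Phi(\cot\alpha)\le\frac12+|\cos\alpha|$. This is trivial if $|\cos\alpha|\ge\frac12$, and otherwise follows from $\Phi'\le(2\pi)^{-1/2}$ and $\sin\alpha\ge\sqrt3/2$.

For pruning, $\sin^2\alpha$ is the share of $|w|^2$ carried by the removed coordinates. Since $|w-w_0|^2/p\to0$, the empirical law of the coordinates of $w$ converges in probability to the standard Gaussian in quadratic Wasserstein distance. Hence $\sin^2\alpha\to D_s$ and $\cot\alpha\to\sqrt{1/D_s-1}$. ∎
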